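\documentclass[leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\title{Absolutely Monotone Variance Functions, $q$-Exponential Operators,
and $q$-Exponential Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We impose the $q$-differential equation of Bryc and Ismail on laws of
stochastic processes, for variance functions $v$ that vanish at the center
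$m=0$ of the $q$-derivative. At $q=1$ this equation describes L\'evy processes.
For $0<q<1$ we prove that it has exactly one solution whenever $v$ is a positive
mixture of the powers $m^r$, $r\ge1$. The solution is a Markov harness, and its
marginals give positive $q$-exponential operators for every $\la>0$.
For $q>1$ and $v(m)=\sum_{n\ge1}a_nm^n>0$ we prove that a solution on the time
interval $[0,T]$ exists if and only if all $a_n\ge0$ and $a_2\ge(q-1)T$, and we
find all solutions. We also show that for $q>1$ the variance function determines
a $q$-exponential family when the center is an interior point, or a simple zero
of an analytic $v$, while a large class of functions with a double zero have a
continuum of families.
\end{abstract}

\noindent
\fbox{\begin{minipage}{4.5in}
{\it Running Title}. $q$-Exponential Processes \vskip2pt

\noindent
{\it Mathematics Subject Classification}. Primary: 62E10, 60J25.
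Secondary: 41A36, 60E07, 05A30 \vskip2pt

\noindent
{\it Key words and phrases}. Variance function, infinite divisibility,
$q$-derivative, harness, martingale polynomials, $q$-Lagrange inversion
\end{minipage}}
\bigskip

\section{Introduction}
\subsection{Exponential Operators and Infinite Divisibility}
May \cite{May} and Ismail and May \cite{IM} studied the operators
\begin{equation}\label{S}
S_\la(f)(m)=\int f(u)\,W_\la(m,du)
\end{equation}
whose kernels are probability measures satisfying
\begin{equation}\label{ode}
\frac{\partial}{\partial m}W_\la(m,du)=\frac{\la(u-m)}{v(m)}\,W_\la(m,du).
\end{equation}
Such a kernel is a natural exponential family with variance function $v/\la$.
It exists for all $\la>0$ exactly when the family is infinitely divisible.

The difficulty in \eqref{ode} is positivity, and the main general result on it
is due to Bar-Lev \cite{BL87}; see also \cite[Corollary 3.3]{LM}. Every non-zero
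absolutely monotone function
\begin{equation}\label{barlev}
v(m)=\sum_{n=1}^\infty a_nm^n,\qquad a_n\ge0,\quad 0<m<B,
\end{equation}
is the variance function of an infinitely divisible family. This class contains
the Poisson, negative binomial and gamma families, and the six cubic types of
Letac and Mora \cite{LM}. The laws are discrete if $a_1>0$, see \cite{Ism,LM},
and absolutely continuous if $a_1=0$, see \cite{BL26}. The powers $m^r$ with
real $r\ge1$ also give infinitely divisible families \cite{BE}.

\subsection{$q$-Exponential Families}
Bryc and Ismail \cite{BI} replaced \eqref{ode} by
\begin{equation}\label{qde}
D_{q,m}W_\la(m,du)=\frac{\la(u-m)}{v(m)}\,W_\la(m,du),\qquad
D_{q,m}f(m)=\frac{f(m)-f(qm)}{(1-q)m}.
\end{equation}
The mean is still $m$ and the variance is still $v(m)/\la$. For $|q|<1$ and
$v(0)>0$ they solved \eqref{qde} for quadratic $v$, by a method which they point
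out is limited to that degree. At $q=0$ they connected solvability for all $\la$
with free infinite divisibility, and that case now has a general theory
\cite{Bry,BFM}. At $q=\infty$ they found that $v$ does not determine the family.
They suggested that this remains so for all $q>1$, and gave two families that
share a variance function proportional to $m^2$. When the center of the
$q$-derivative is an end point of the domain of means, they gave examples only
\cite[Sections 5 and 6]{BI}.

The situation for processes is similar. Every free L\'evy process gives a Markov
process \cite{Bia}. For other $q\in(-1,1)$ there are the $q$-Meixner processes
of Bryc and Weso\l owski \cite{BW}, which correspond to quadratic $v$. The
$q$-L\'evy processes on the $q$-Fock space admit a general L\'evy measure, but in
general they have no martingale polynomials; see the appendix of \cite{Ans} and
\cite[Section 1.1]{BW}.

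\subsection{$q$-Exponential Processes}
We treat both subjects together by writing \eqref{qde} on path space. Time runs
over $[0,T]$ or $[0,\infty)$, $(X_t)$ is the coordinate process on the space of
all real functions of time, and $\F_t=\sigma(X_s:s\le t)$.

\begin{definition}\label{Def}
Let $q>0$, $q\neq1$, and let $v>0$ on $(0,B)$. A \emph{$q$-exponential process}
with variance function $v$ is a family of probability laws $\{P_m:0<m<B\}$ such
that $P_m(X_0=0)=1$ and, for every $t$,
\begin{equation}\label{path}
D_{q,m}P_m=\frac{X_t-tm}{v(m)}\,P_m\quad\text{on }\F_t
\end{equation}
whenever $m$ and $qm$ are in $(0,B)$.
\end{definition}

The laws of $X_\la/\la$ then solve \eqref{qde}. At $q=1$, equation \eqref{path}
says that the likelihood ratios on $\F_t$ have the form
$\exp(\theta X_t-t\kappa(\theta))$. These are martingales precisely when $X$ has
stationary independent increments with cumulant function $\kappa$; compare
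\cite{KS}. Thus Definition \ref{Def} is a $q$-analogue of a L\'evy process
together with its exponential tilts.

Our main results are Theorems \ref{T small} and \ref{T large}. The first is a
$q$-analogue of Bar-Lev's theorem for every $0<q<1$. It gives a unique Markov
process on $[0,\infty)$ for each $v$ in \eqref{barlev}, and for each positive
mixture of the powers $m^r$, $r\ge1$. The classical theorem follows as $q\to1$.
The second classifies all $q$-exponential processes with $q>1$ whose variance
function is a power series vanishing at $0$. There Bar-Lev's condition, which is
only sufficient at $q=1$, becomes necessary. Theorem \ref{T unique} addresses
the uniqueness question of \cite{BI}.

There are two limitations. For $0<q<1$ we prove a sufficient condition and do
not describe all admissible $v$. Also, we read \eqref{qde} as an identity
between measures, as in \cite[(5.1)]{BI}. Our solutions for $0<q<1$ have
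$v(0)=0$, and in general they have atoms that move with $m$. So they are not
families in the narrower sense of \cite[Definition 3.1]{BI}. They are, however,
the only probability solutions of \eqref{qde}.

\subsection{Notation}
We write $[n]_q=(q^n-1)/(q-1)$ and $(a;q)_n=\prod_{j=0}^{n-1}(1-aq^j)$. Divided
differences are denoted by $f[x_0,\dots,x_k]$, and $\E_m$ is expectation under
$P_m$. With
\begin{equation}\label{yz}
y(m)=\frac{v(m)}{(1-q)m},\qquad z_t(m)=y(m)+tm,
\end{equation}
equation \eqref{path} reads
\begin{equation}\label{tilt}
P_{qm}=\frac{z_t(m)-X_t}{y(m)}\,P_m\quad\text{on }\F_t.
\end{equation}
Comparing total masses gives $\E_mX_t=tm$ whenever \eqref{tilt} applies.

\section{Markov Chains on Finitely Many Lines}
Positivity for $0<q<1$ will come from a finite-dimensional theorem. Call a
sequence $f(0),\dots,f(N)$ \emph{absolutely monotone} if it and all its forward
differences are non-negative. We identify a sequence with its interpolating
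polynomial.

\begin{thm}\label{T lines}
Let $\alpha$ and $\beta$ be absolutely monotone on $\{0,\dots,N\}$, with
$\alpha$ strictly increasing and $\alpha(0)=0$. Put
$\ell_t(n)=\alpha(n)+t\beta(n)$. Then there is a non-decreasing Markov process
$(X_t)_{t\ge0}$ with $X_0=0$ and $X_t\in\{\ell_t(0),\dots,\ell_t(N)\}$ such that
\begin{equation}\label{finite mart}
\prod_{j=n+1}^N(\ell_t(j)-X_t),\qquad n=0,\dots,N,
\end{equation}
are non-negative martingales.
\end{thm}

We need two known facts. First, all divided differences of an absolutely
monotone sequence at distinct nodes of $\{0,\dots,N\}$ are non-negative. This is
clear for consecutive nodes. Otherwise let $a<c$ be the extreme nodes, $I$ the
remaining ones, and $b\in(a,c)$ an integer that is not a node. Then
$$(c-a)f[a,c,I]=(b-a)f[a,b,I]+(c-b)f[b,c,I],$$
and we use induction on $c-a$.

Second, if $H$ is a lower triangular matrix with $H_{ii}=i$ and $f$ is a
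polynomial, then for $l>i$
\begin{equation}\label{triangular}
f(H)_{li}=\sum_{k\ge1}\ \sum_{i=i_0<\dots<i_k=l}
f[i_0,\dots,i_k]\,H_{i_ki_{k-1}}\cdots H_{i_1i_0};
\end{equation}
see \cite[Theorem 4.11]{Hig}. For $f(x)=x^d$ this is the rule of matrix
multiplication, since $f[i_0,\dots,i_k]$ is then the complete symmetric
polynomial of degree $d-k$ in the nodes.

The proof encodes the process by a matrix that is linear in $t$, an idea used
for quadratic harnesses in \cite{BMW}. Here a commutation relation for that
matrix yields a recursion with non-negative terms.

\begin{proof}[Proof of Theorem \ref{T lines}]
Matrices are indexed by $\{0,\dots,N\}$. Let $\Lambda={\rm diag}(0,\dots,N)$,
and let $\Sigma$ have entries $\Sigma_{n,n-1}=1$ and zeros elsewhere. Define
$U=U(t)$ by
$$U_{ni}=\prod_{j=n+1}^N(\ell_t(j)-\ell_t(i)).$$
Since $\ell_t$ is strictly increasing, $U_{ni}>0$ for $i\le n$ and $U_{ni}=0$
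for $i>n$. The last row of $U$ consists of ones. Put $Z=\ell_t(\Lambda)$ and
$L=Z-\Sigma$. The identity $(\ell_t(n)-\ell_t(i))U_{ni}=U_{n-1,i}$, with
$U_{-1,i}=0$, says that
\begin{equation}\label{eigen}
LU=UZ.
\end{equation}

The matrix $H=U^{-1}\Lambda U$ is lower triangular with $H_{ii}=i$. We claim
that $H_{li}\ge0$ for $l>i$. The entry $(i+1,i)$ of $\Lambda U=UH$ gives
$$H_{i+1,i}=U_{i+1,i}/U_{i+1,i+1}>0.$$
Next, $L\Lambda-\Lambda L=\Sigma=\ell_t(\Lambda)-L$. Conjugation by $U$ gives
\begin{equation}\label{comm}
ZH-HZ=\ell_t(H)-Z.
\end{equation}
Take the entry $(l,i)$ of \eqref{comm}, apply \eqref{triangular}, and move the
term with $k=1$ to the left. We get
\begin{multline*}
(\ell_t(l)-\ell_t(i))\Bigl(1-\frac1{l-i}\Bigr)H_{li}\\
=\sum_{k\ge2}\ \sum_{i=i_0<\dots<i_k=l}
\ell_t[i_0,\dots,i_k]\,H_{i_ki_{k-1}}\cdots H_{i_1i_0}.
\end{multline*}
For $l-i\ge2$ the coefficient on the left is positive. On the right the divided
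differences are non-negative, and all entries of $H$ are closer to the diagonal
than $H_{li}$. The claim follows by induction on $l-i$.

Now let $G=-U^{-1}\,dU/dt$, a lower triangular matrix. Differentiate
\eqref{eigen}, using $dL/dt=dZ/dt=\beta(\Lambda)$, and multiply on the left by
$U^{-1}$. This gives $ZG-GZ=\beta(H)-\beta(\Lambda)$. By \eqref{triangular} and
the claim,
$$G_{li}=\frac{\beta(H)_{li}}{\ell_t(l)-\ell_t(i)}\ge0,\qquad l>i.$$
For $s\le t$ put $\Pi_{s,t}=U(t)^{-1}U(s)$. Then $\Pi_{s,s}$ is the identity and
$\partial_t\Pi_{s,t}=G(t)\Pi_{s,t}$. As $G$ is continuous and non-negative off
the diagonal, all entries of $\Pi_{s,t}$ are non-negative. The last row of
\begin{equation}\label{UPi}
U(t)\Pi_{s,t}=U(s)
\end{equation}
shows that each column of $\Pi_{s,t}$ has sum one. Also
$\Pi_{t,t'}\Pi_{s,t}=\Pi_{s,t'}$.

Let $(I_t)$ be the Markov chain with $I_0=0$ that moves from $i$ at time $s$ to
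$l$ at time $t$ with probability $(\Pi_{s,t})_{li}$, and put $X_t=\ell_t(I_t)$.
This process is non-decreasing because $\Pi_{s,t}$ is lower triangular and
$\beta\ge0$. The product \eqref{finite mart} equals $U_{n,I_t}(t)\ge0$, and it
is a martingale by \eqref{UPi}.
\end{proof}

\section{$q$-Exponential Processes with $0<q<1$}
\subsection{Existence and Uniqueness}
In this section $m_j=q^jm$, and
$$M_k(x;t)=\prod_{j=0}^{k-1}(z_t(m_j)-x),\qquad k\ge0.$$

\begin{thm}\label{T small}
Let $0<q<1$ and
\begin{equation}\label{mixture}
v(m)=\int_{[1,\infty)}m^r\,\sigma(dr)<\infty,\qquad 0<m<B,
\end{equation}
where $\sigma$ is a non-zero positive measure. There is exactly one
$q$-exponential process on $[0,\infty)$ with variance function $v$. For every
$\la>0$, the laws of $X_\la/\la$ form the only probability solution of
\eqref{qde} on $(0,B)$. Under $P_m$ the following hold.
\begin{enumerate}
\item $X$ is a Markov process. For $s\le t$ we have
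$0\le X_s\le X_t\le z_t(m)$ a.s., and for every polynomial $f$
\begin{equation}\label{newton}
\E_m[f(X_t)\mid\F_s]=\sum_{k\ge0}(-1)^kf[z_t(m_0),\dots,z_t(m_k)]\,M_k(X_s;s).
\end{equation}
\item $X_t-tm$ is a martingale, and
$${\rm Var}(X_t\mid\F_s)=(t-s)\bigl(v(m)-(1-q)m(X_s-sm)\bigr).$$
\item $X$ is a harness: for $t_1<t_2<t_3$,
$$\E_m[X_{t_2}\mid X_t:\ t\notin(t_1,t_3)]
=\frac{t_3-t_2}{t_3-t_1}X_{t_1}+\frac{t_2-t_1}{t_3-t_1}X_{t_3}.$$
\item As $q\to1$, the finite-dimensional laws of $X$ converge to those of the
L\'evy process whose cumulant function $\kappa$ is determined near $0$ by
$\kappa(0)=0$, $\kappa'(0)=m$, $\kappa''=v(\kappa')$.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{mixture}, $y$ is positive and non-decreasing.

\emph{Uniqueness.} Iterating \eqref{tilt} we get
\begin{equation}\label{density}
P_{m_k}=\frac{M_k(X_t;t)}{y(m_0)\cdots y(m_{k-1})}\,P_m\quad\text{on }\F_t .
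\end{equation}
So $P_m$ has the following property:
\begin{equation}\label{MP}
X_0=0,\text{ and }M_k(X_t;t)\text{ is a martingale for every }k.
\end{equation}
We show that at most one law satisfies \eqref{MP}. Under such a law all moments
of $X_t$ are finite, and Newton's interpolation formula gives \eqref{newton}.
Take $s=0$ and $f(x)=x^n$, and write $C=z_t(m)$. The $k$-th divided difference
lies in $[0,\binom nkC^{n-k}]$, and $0\le M_k(0;0)\le C^k$. Hence
$|\E_mX_t^n|\le(2C)^n$ for all $n$, and $X_t$ is bounded. Therefore
\eqref{newton} determines the conditional law of $X_t$ given $\F_s$, and this
law depends only on $X_s$. This proves uniqueness and the Markov property.

For a probability solution of \eqref{qde} with a single $\la$, the total masses
in \eqref{density} give \eqref{newton} with $s=0$, $t=\la$. So that solution is
unique too.

\emph{Existence.} Fix $m$ and $N\ge1$, and for $0\le n\le N$ put
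$$\beta(n)=q^{N-n}m,\qquad \alpha(n)=\frac nN\,y(\beta(n)).$$
A positive geometric sequence with ratio at least one is absolutely monotone.
Hence so are $\beta$ and
$$h(n):=y(\beta(n))=\frac1{1-q}\int (q^Nm)^{r-1}(q^{1-r})^n\,\sigma(dr).$$
From $\Delta^k(nh(n))=n\Delta^kh(n)+k\Delta^{k-1}h(n+1)$ we see that $\alpha$ is
absolutely monotone. It is strictly increasing and $\alpha(0)=0$. Theorem
\ref{T lines} gives a non-decreasing process $X^N$ with $X^N_0=0$ and
$X_t^N\le z_t(m)$, for which
$$\prod_{j=0}^{k-1}\Bigl(\bigl(1-\tfrac jN\bigr)y(m_j)+tm_j-X_t^N\Bigr),
\qquad k\le N,$$
are non-negative martingales. For fixed $k$ and $t$, these polynomials in
$X_t^N$ tend to $M_k(\,\cdot\,;t)$ uniformly on compact sets as $N\to\infty$.

The finite-dimensional laws of $X^N$ are carried by compact sets that do not
depend on $N$. So they all converge weakly along one free ultrafilter, and by
Kolmogorov's theorem the limits define a law $P_m$. Testing against continuous
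functions of finitely many coordinates shows that $P_m$ satisfies \eqref{MP},
that $M_k(X_t;t)\ge0$, and that $0\le X_s\le X_t\le z_t(m)$ a.s.

Since $M_1(X_t;t)/y(m)$ is a non-negative martingale with mean one, it is the
density on $\F_t$ of a law $P'$ with respect to $P_m$. By \eqref{MP} for
$M_{k+1}$, the products $\prod_{j=1}^{k}(z_t(m_j)-X_t)$ are martingales under
$P'$. This is \eqref{MP} with $qm$ in place of $m$. Hence $P'=P_{qm}$, which is
\eqref{tilt}. Existence and (i) are proved.

\emph{Proof of} (ii) \emph{and} (iii). Part (ii) is the martingale property of
$M_1$ and $M_2$. Let $R$ be $X_{t_2}$ minus the right-hand side in (iii), and
let $\xi$ be bounded and $\F_{t_1}$-measurable. By (ii), $\E_{m_k}[\xi R]=0$ for
all $k$. By \eqref{density} at time $t_3$,
$$\E_m[\xi R\,M_k(X_{t_3};t_3)]=0,\qquad k\ge0.$$
As $X_{t_3}$ is bounded, $\E_m[\xi R\,g(X_{t_3})]=0$ for all bounded Borel $g$.
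By the Markov property we may replace $g(X_{t_3})$ by any bounded measurable
function of $(X_t)_{t\ge t_3}$. This is (iii).

\emph{Proof of} (iv). Put $J_t=tm+v(m)D_{q,m}$. By \eqref{path},
$$\E_m[X_{t_1}\cdots X_{t_n}]=J_{t_n}\cdots J_{t_1}1,\qquad t_1\le\dots\le t_n.$$
The function $v$ is analytic on $(0,B)$, and
$D_{q,m}f(m)=\int_0^1f'(qm+\tau(1-q)m)\,d\tau$. So as $q\to1$ these moments
converge to the same expressions with $J_t=tm+v(m)\,d/d m$. In the local
coordinate $\theta$ in which the mean is $\kappa'(\theta)$, this operator is
$e^{-t\kappa}\frac{d}{d\theta}e^{t\kappa}$. By Taylor's formula, for
$0=t_0<t_1<\dots<t_n$ the limiting joint moments of $X_{t_1},\dots,X_{t_n}$
have the exponential generating function
$$\exp\sum_{i=1}^n(t_i-t_{i-1})\,\kappa(\theta_i+\dots+\theta_n).$$
It is analytic near the origin, so the method of moments applies. Its form
shows that the limit has stationary independent increments with cumulant
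function $\kappa$.
\end{proof}

\begin{rem}
The standard examples of harnesses are the integrable L\'evy processes
\cite{MY} and the five-parameter family of quadratic harnesses \cite{BMW}. By
(ii), our processes do not have independent increments. For fixed $q$ and $m$
they form an infinite-dimensional family. Indeed $P_m$ determines $v(m)$, hence
$P_{qm}$ by \eqref{tilt}, and so all the values $v(q^jm)$.
\end{rem}

\subsection{Approximation Operators}
Fix $t>0$ and write $y_j=y(m_j)$, $z_j=z_t(m_j)$, so that $z_0>z_1>\cdots$. The
inequalities $M_k(X_t;t)\ge0$ show that for every $n$
\begin{equation}\label{support}
X_t\in\{z_0,\dots,z_n\}\cup[0,z_{n+1}]\quad P_m\text{-a.s.}
\end{equation}

\begin{cor}
Under the assumptions of Theorem \ref{T small}, let $S_\la$ be the positive
operators \eqref{S} defined by \eqref{qde}. If $f$ is convex and continuous on
$[0,\infty)$, then $S_\la(f)(m)$ is non-increasing in $\la$. If $f$ is
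continuous on $[0,\infty)$ and differentiable at $m$, then
$$\lim_{\la\to\infty}\la\bigl(S_\la(f)(m)-f(m)\bigr)
=v(m)\,\frac{f'(m)-D_{q,m}f(m)}{(1-q)m}.$$
\end{cor}

\begin{proof}
The first statement follows from (iii) with $t_1=0$ and Jensen's inequality.
For the second take $t=\la$ and put $u_j=z_j/\la=m_j+y_j/\la$. By
\eqref{support}, $W_\la=W_\la(m,\cdot)$ is carried by
$\{u_0,u_1\}\cup[0,u_2]$, and by \eqref{MP}
$$\int(u_0-u)\,dW_\la=\frac{y_0}\la,\qquad
\int(u_0-u)(u_1-u)\,dW_\la=\frac{y_0y_1}{\la^2}.$$
So $W_\la([0,u_2])=O(\la^{-2})$ and $\la W_\la(\{u_1\})\to y_0/((1-q)m)$.
Substitute this into
$$S_\la(f)(m)=f(u_0)-W_\la(\{u_1\})\bigl(f(u_0)-f(u_1)\bigr)+O(\la^{-2})$$
and use $\la(f(u_0)-f(m))\to y_0f'(m)$.
\end{proof}

\subsection{Examples}
\begin{example}
Suppose that $\sigma(\{1\})=0$. This covers the inverse Gaussian variance
function $m^3$, the Ressel variance function $m^2(1+m)$, and all $m^r$ with
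$r>1$. Then $z_j\to0$, so $X_t\in\{0,z_0,z_1,\dots\}$. The polynomial
$$f(x)=\prod_{j\le n,\ j\ne l}\frac{z_j-x}{z_j-z_l}$$
agrees with the indicator of $z_l$ on $\{z_0,\dots,z_n\}$, and its maximum
modulus on $[0,z_{n+1}]$ tends to zero as $n\to\infty$. So \eqref{newton} and
\eqref{support} give
\begin{equation}\label{weights}
P_m(X_t=z_l)=\sum_{k=l}^\infty
\frac{y_0y_1\cdots y_{k-1}}{\prod_{j\le k,\ j\ne l}(z_j-z_l)}.
\end{equation}
In particular these alternating series are non-negative. For $v(m)=m^2$,
Euler's identity sums \eqref{weights} to $(a;q)_\infty a^l/(q;q)_l$ with
$a=1/(1+(1-q)t)$, the weight of the Wall polynomials.
\end{example}

\begin{example}
The bound $r\ge1$ cannot be lowered: as at $q=1$, equation \eqref{qde} has no
probability solution for $v(m)=m^r$, $0<r<1$. To see this, absorb $\la$ into $v$
and take $t=1$. Now $y_j\to\infty$ geometrically, so the densities in
\eqref{density} converge locally uniformly to a function $w$ whose only zeros
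are the $z_j$. The mean and the variance of $W_1(m_k,\cdot)$ tend to $0$, so
$w\,W_1(m,\cdot)=\delta_0$. For small $m$ we have $z_j>z_0$ when $j\ge1$, while
$W_1(m,\cdot)$ is carried by $(-\infty,z_0]$. Hence it is carried by
$\{0,z_0\}$. Then $W_1(qm,\cdot)=\delta_0$, although its mean is $qm$.
\end{example}

\section{$q$-Exponential Processes for $q>1$}
From now on $q>1$, $p=1/q$, and $m_j=p^jm$.

\begin{thm}\label{T large}
Let $v(m)=\sum_{n\ge1}a_nm^n$ converge for $|m|<B$ and be positive on $(0,B)$,
and let $0<T<\infty$. A $q$-exponential process on $[0,T]$ with variance
function $v$ exists if and only if
\begin{equation}\label{criterion}
a_n\ge0\ \text{ for all }n,\qquad a_2\ge(q-1)T.
\end{equation}
Suppose that \eqref{criterion} holds.
\begin{enumerate}
\item If $a_1>0$, the process is unique. It is a Markov chain on
$\{a_1[n]_q:n\ge0\}$.
\item If $a_1=0$, then for each $c\in[1,q)$ there is exactly one process
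$\{P_m^c\}$ with $(q-1)X_t\in cq^{\Z}$ a.s.\ for $t>0$. The $q$-exponential
processes are precisely the mixtures
\begin{equation}\label{circle}
P_m=\int_{[1,q)}P_m^c\,\pi_m(dc),
\end{equation}
where the $\pi_m$ are probability measures with $\pi_{pm}=\pi_m$. All of them
are Markov.
\end{enumerate}
\end{thm}

\subsection{A $q$-Lagrange Expansion}
Put $Y_t=a_1+(q-1)X_t$ and
$$\psi_t(m)=\frac{v(m)}m-a_1-(q-1)tm=\sum_{i\ge1}\psi_{t,i}\,m^i .$$
Thus $\psi_{t,1}=a_2-(q-1)t$, and $\psi_{t,i}=a_{i+1}$ for $i\ge2$. Equation
\eqref{tilt} becomes
\begin{equation}\label{tilt2}
P_{qm}=\frac{Y_t+\psi_t(m)}{a_1+\psi_0(m)}\,P_m\quad\text{on }\F_t,
\end{equation}
where the denominator is positive. For $x>0$ and $|m|<qB$ let
$$\Phi_{t,x}(m)=\prod_{j=1}^\infty\Bigl(1+\frac{\psi_t(p^jm)}x\Bigr).$$
Then $\Phi_{t,x}(0)=1$ and $\Phi_{t,x}(qm)=(1+\psi_t(m)/x)\Phi_{t,x}(m)$. Define
$c_n(s,t,x)$ by the identity of formal power series
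\begin{equation}\label{expansion}
\Phi_{s,x}(m)=\sum_{n=0}^\infty c_n(s,t,x)\,m^n\,\Phi_{t,xq^n}(m).
\end{equation}
The transition probabilities of $Y$ will be
\begin{equation}\label{kernel}
K^m_{s,t}(x,\cdot)=\sum_{n=0}^\infty c_n(s,t,x)\,
\frac{m^n\,\Phi_{t,xq^n}(m)}{\Phi_{s,x}(m)}\;\delta_{xq^n}.
\end{equation}
Term by term, they satisfy
\begin{equation}\label{Ktilt}
(x+\psi_s(m))\,K^{qm}_{s,t}(x,d\eta)=(\eta+\psi_t(m))\,K^m_{s,t}(x,d\eta).
\end{equation}

The first assertion of the next lemma is a $q$-Lagrange formula of the kind
found by Krattenthaler \cite{Kra}. We include the proof because we need the
recursion in it.

\begin{lem}\label{L coeff}
The number $c_n(s,t,x)$ is the coefficient of $m^n$ in
$$g(m)=\Phi_{s,x}(m)/\Phi_{t,xq^n}(qm).$$
Moreover:
\begin{enumerate}
\item If $s\le t$ and all $\psi_{s,i}\ge0$, then $c_n(s,t,x)\ge0$.
\item $c_n(s,t,x)$ is a polynomial in $t$ of degree exactly $n$.
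\item For $n\ge2$, uniformly in $0\le s<t\le T$,
$$\lim_{x\to\infty}\frac{x^2[n]_q(q^{n-1}-1)}{t-s}\,c_n(s,t,x)
=\psi_{s,n-1}-p\,\psi_{t,n-1}.$$
\end{enumerate}
\end{lem}

\begin{proof}
Write $g(m)=\sum g_km^k$, with $g_0=1$. We have
$$g(qm)\bigl(x+p^n\psi_t(qm)\bigr)=g(m)\bigl(x+\psi_s(m)\bigr).$$
Comparing coefficients of $m^k$, $k\ge1$, gives
\begin{equation}\label{recursion}
\begin{split}
x(q^k-1)g_k&=\sum_{i=1}^k(\psi_{s,i}-q^{k-n}\psi_{t,i})g_{k-i}\\
&=(1-q^{k-n})\sum_{i=1}^k\psi_{s,i}g_{k-i}+q^{k-n}(q-1)(t-s)g_{k-1}.
\end{split}
\end{equation}
For $k=n\ge1$ this is
\begin{equation}\label{last}
x[n]_q\,g_n=(t-s)g_{n-1},
\end{equation}
so $g_n=0$ if $s=t$. Apply this with $(xq^j,n-j)$ in place of $(x,n)$. It shows
that the coefficient of $m^n$ in $m^j\Phi_{t,xq^j}(m)/\Phi_{t,xq^n}(qm)$ is zero
for $j<n$. That coefficient is $1$ for $j=n$ and zero for $j>n$. Dividing
\eqref{expansion} by $\Phi_{t,xq^n}(qm)$ we get $c_n=g_n$.

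Parts (i) and (ii) follow from the second line of \eqref{recursion} by induction
on $k\le n$. For (iii), the first line gives $g_k=O(1/x)$ for $1\le k\le n$, and
then $x(q^{n-1}-1)g_{n-1}=\psi_{s,n-1}-p\psi_{t,n-1}+O(1/x)$. Now use
\eqref{last}.
\end{proof}

The next lemma makes no assumption on the signs of the $a_n$.

\begin{lem}\label{L rigid}
Let $x>0$ and $0<m<B$, and suppose that $x+\psi_s(m_j)>0$ for all $j\ge1$. Let
$Q_0,Q_1,\dots$ be probability measures on $\R$ such that
\begin{equation}\label{orbit}
(x+\psi_s(m_j))\,Q_{j-1}(d\eta)=(\eta+\psi_t(m_j))\,Q_j(d\eta),\qquad j\ge1.
\end{equation}
Then $c_n(s,t,x)\ge0$ for all $n$, and $Q_0=K^m_{s,t}(x,\cdot)$.
\end{lem}

\begin{proof}
Let $k\ge1$ be so large that $|\psi_t(m_i)|\le x/2$ for $i\ge k$. The left side
of \eqref{orbit} is a positive measure, so $Q_k$ is carried by $[-x/2,\infty)$.
For $j>k$ the density of $Q_k$ with respect to $Q_j$ is
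$$\prod_{i=k+1}^j\frac{\eta+\psi_t(m_i)}{x+\psi_s(m_i)}.$$
As $j\to\infty$ this tends to zero uniformly on $[-x/2,x-\eps]$, for each
$\eps>0$. So $Q_k$ is carried by $[x,\infty)$ for all large $k$, and hence by
\eqref{orbit} for all $k$.

Use the coordinate $r\ge0$ given by $\eta=xq^r$. The functions
$$f_j(r)=m_j^r\,\Phi_{t,xq^r}(m_j)/\Phi_{s,x}(m_j)$$
satisfy the recursion \eqref{orbit}, and they are positive for large $j$. So
there is one positive measure $\nu$ on $[0,\infty)$ with $Q_j=f_j\nu$, first for
large $j$ and then for all $j$. Thus
\begin{equation}\label{mass}
\int m_j^r\,\Phi_{t,xq^r}(m_j)\,\nu(dr)=\Phi_{s,x}(m_j).
\end{equation}

Suppose that $\nu=\sum_{i<n}c_i\delta_i$ on $[0,n)$, which is trivial for $n=0$.
We have $\Phi_{t,xq^r}(m_j)=1+O(m_j)$ uniformly in $r\ge0$. So \eqref{mass} and
\eqref{expansion} give
$$\int_{[n,\infty)}m_j^{r-n}\,\nu(dr)=c_n+O(m_j),\qquad j\to\infty.$$
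By dominated convergence $\nu(\{n\})=c_n$. It follows that
$\int_{(n,n+1)}m_j^{r-n-1}\nu(dr)$ stays bounded, which forces $\nu((n,n+1))=0$.
By induction $\nu=\sum c_n\delta_n$, and both assertions follow.
\end{proof}

\subsection{Proof of Theorem \ref{T large}}
\emph{Step 1. Conditional laws.} Let $\{P_m\}$ be a $q$-exponential process on
$[0,T]$, and fix $m$ and $s<t$. Let $Q_j$ be a regular conditional law of $Y_t$
given $\F_s$ under $P_{m_j}$. Equation \eqref{tilt2} at $m_j$ holds both on
$\F_s$ and on $\F_t$. So for $F\in\F_s$ and a bounded interval $I$,
$$\E_{m_j}\bigl[1_F\,(Y_s+\psi_s(m_j))\,Q_{j-1}(I)\bigr]
=\E_{m_j}\Bigl[1_F\int_I(\eta+\psi_t(m_j))\,Q_j(d\eta)\Bigr],$$
as both sides equal $(a_1+\psi_0(m_j))P_{m_{j-1}}(F\cap\{Y_t\in I\})$. Hence
\eqref{orbit} holds with $x=Y_s$, $P_{m_j}$-a.s. Also $Y_s+\psi_s(m_j)>0$,
$P_{m_{j-1}}$-a.s. Since $P_m\ll P_{m_j}$ for every $j$, all these statements
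hold $P_m$-a.s. In particular $Y_s\ge0$. By Lemma \ref{L rigid}, $P_m$-a.s.\ on
$\{Y_s>0\}$ we have
\begin{equation}\label{conditional}
P_m(Y_t\in\cdot\mid\F_s)=K^m_{s,t}(Y_s,\cdot),\qquad
c_n(s,t,Y_s)\ge0\ \text{ for all }n.
\end{equation}

\emph{Step 2. Necessity of \eqref{criterion}.} Positivity of $v$ gives
$a_1\ge0$. Fix $m<pB$ and $0<s_0<T$. As $\E_mX_{s_0}=s_0m>0$, there is
$\delta>0$ with $P_m(Y_{s_0}\ge\delta)>0$. Let $k$ be so large that
$\Phi_{s,x}(m)>0$ for all $s\in[0,T]$ and $x\ge\delta q^k$. Choose $k+1$
distinct times in $(s_0,T)$. By Lemma \ref{L coeff}(ii), one of them, say $s_k$,
satisfies
$$P_m\bigl(Y_{s_0}\ge\delta,\ c_k(s_0,s_k,Y_{s_0})\ne0\bigr)>0.$$
By \eqref{conditional} and \eqref{kernel}, $P_m(Y_{s_k}\ge\delta q^k)>0$. Apply
\eqref{conditional} again, at the times $s_k$ and $T$. We obtain
$x_k\ge\delta q^k$ with $c_n(s_k,T,x_k)\ge0$ for all $n$.

Let $k\to\infty$ in Lemma \ref{L coeff}(iii). For $n\ge3$ we get
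$(1-p)a_n\ge0$. For $n=2$ we get $\psi_{s_0,1}-p\psi_{T,1}\ge0$, because
$\psi_{s_k,1}\le\psi_{s_0,1}$. Letting $s_0\to T$ gives $\psi_{T,1}\ge0$. This
proves \eqref{criterion}.

\emph{Step 3. Transition probabilities, and the case $a_1>0$.} Assume
\eqref{criterion} from now on, and let $0\le s\le t\le T$. Then $\psi_s$ and
$\psi_t$ have non-negative coefficients. By Lemma \ref{L coeff}(i), so does
every term of \eqref{expansion}. Therefore \eqref{expansion} holds numerically
for $0<m<qB$, and $K^m_{s,t}(x,\cdot)$ is a probability measure. Substituting
\eqref{expansion} into itself gives
$$c_n(s,t',x)=\sum_{k=0}^nc_k(s,t,x)\,c_{n-k}(t,t',xq^k),$$
which is the Chapman--Kolmogorov equation for $K^m$. By \eqref{Ktilt}, for
$m<B$,
\begin{equation}\label{Kmean}
\int\eta\,K^m_{s,t}(x,d\eta)=x+(q-1)(t-s)m.
\end{equation}

If $a_1>0$, let $P_m$ be the law under which $Y$ is the Markov chain with
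kernels $K^m$ and $Y_0=a_1$. Along times $0=t_0<\dots<t_n=t$ the factors in
\eqref{Ktilt} telescope to \eqref{tilt2}. Conversely, for any $q$-exponential
process, \eqref{conditional} with $s=0$ gives $Y_t\ge a_1>0$. Then
\eqref{conditional} determines all finite-dimensional laws. Since $Y_t=a_1q^n$
means $X_t=a_1[n]_q$, this proves (i).

\emph{Step 4. Entrance laws when $a_1=0$.} Now $a_2>0$. Fix $c\in[1,q)$,
$0<t\le T$ and $0<m<B$. We show that
\begin{equation}\label{entrance}
K^m_{s,t}(cp^N,\cdot)\to\rho^{m,c}_t\quad\text{in total variation as }
N\to\infty,\ s\to0,
\end{equation}
where $s=0$ is allowed and $\rho_t^{m,c}$ is a probability measure on $cq^\Z$.

For $s<t$ write $\psi_s(\zeta)=b_s\zeta\chi_s(\zeta)$, where $b_s=\psi_{s,1}>0$
and $\chi_s(0)=1$. Let $\Theta_{s,N}(\zeta)$ be $\Phi_{s,cp^N}(\zeta)$ divided
by $\prod_{i=1}^N(q^{N-i}b_s\zeta/c)$, that is,
$$\Theta_{s,N}(\zeta)=
\prod_{i=1}^N\Bigl(\chi_s(p^i\zeta)+\frac{cp^{N-i}}{b_s\zeta}\Bigr)
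\prod_{i>N}\Bigl(1+\frac{p^{i-N}b_s\zeta}c\,\chi_s(p^i\zeta)\Bigr).$$
The $i$-th factor is $1+O(p^i+p^{|N-i|})$, locally uniformly in $0<|\zeta|<B$
and uniformly for small $s$. Splitting the product at $N/2$, we see that
$\Theta_{s,N}$ converges there locally uniformly to
$$\Theta(\zeta)=\Bigl(-\frac c{a_2\zeta};p\Bigr)_\infty
\Bigl(-\frac{pa_2\zeta}c;p\Bigr)_\infty\ \prod_{i=1}^\infty\chi_0(p^i\zeta).$$
This function is positive on $(0,B)$. By Lemma \ref{L coeff}, for $j\ge-N$,
\begin{equation}\label{contour}
K^m_{s,t}(cp^N,\{cq^j\})=\frac{m^j\,\Phi_{t,cq^j}(m)}{\Theta_{s,N}(m)}\cdot
\frac1{2\pi i}\oint\frac{\Theta_{s,N}(\zeta)\,d\zeta}
{\zeta^{j+1}\,\Phi_{t,cq^j}(q\zeta)} .
\end{equation}
The integral is over a small circle about $0$ that does not depend on $s$ or $N$.
So each mass converges. We define $\rho^{m,c}_t(\{cq^j\})$ as the limit, which
is \eqref{contour} with $\Theta$ in place of $\Theta_{s,N}$.

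By \eqref{Kmean} no mass escapes to infinity. Iterating \eqref{Ktilt} gives, for
every $k$,
$$K^m_{s,t}(x,(0,\eps])\le\prod_{i=1}^k\frac{\eps+\psi_t(m_i)}{\psi_s(m_i)}.$$
As $s,\eps\to0$ the right side tends to
\begin{equation}\label{noatom}
\prod_{i=1}^k\frac{\psi_t(m_i)}{\psi_0(m_i)}.
\end{equation}
This tends to zero as $k\to\infty$, since its factors tend to
$1-(q-1)t/a_2\in[0,1)$. So no mass escapes to $0$ either. Hence $\rho_t^{m,c}$
is a probability measure, and Scheff\'e's lemma gives \eqref{entrance}.

Take $s=0$ and let $N\to\infty$ in the Chapman--Kolmogorov equation and in
\eqref{Ktilt}. For $0<t<t'\le T$ and, in the second identity, $qm<B$, we get
$$\rho_t^{m,c}K^m_{t,t'}=\rho^{m,c}_{t'},\qquad
\psi_0(m)\,\rho_t^{qm,c}(d\eta)=(\eta+\psi_t(m))\,\rho_t^{m,c}(d\eta).$$
Let $P_m^c$ be the law under which $Y_0=0$ and $Y$ is Markov with marginals
$\rho_t^{m,c}$ and kernels $K^m$. Telescoping as before, we obtain
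\eqref{tilt2}. Since \eqref{tilt2} is linear, every mixture \eqref{circle} is a
$q$-exponential process as well.

\emph{Step 5. There are no other solutions when $a_1=0$.} Let $\{P_m\}$ be any
$q$-exponential process. By \eqref{tilt2}, $P_m(Y_t=0)$ is at most
\eqref{noatom} for every $k$. So $Y_t>0$ a.s.\ for $t>0$. By
\eqref{conditional}, $Y$ is Markov with kernels $K^m$ at positive times. In
particular there is a random variable $C\in[1,q)$ with $Y_t\in Cq^\Z$ a.s.\ for
each $t>0$. Let $\pi_m$ be its law under $P_m$.

Put $s_k=2^{-k}T$. Then $\sum_k\E_{pm}Y_{s_k}<\infty$, so $Y_{s_k}\to0$ a.s.\
under $P_{pm}$, and hence under $P_m$. If an event $F$ depends on finitely many
positive times, then \eqref{entrance} gives $P_m(F\mid\F_{s_k})\to P_m^C(F)$
a.s. Taking expectations we get \eqref{circle}. Finally, apply \eqref{tilt2} on
$\F_T$ to the representation of $P_{pm}$. This gives
$P_m=\int P^c_m\,\pi_{pm}(dc)$, and comparing the laws of $C$ we get
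$\pi_{pm}=\pi_m$. If $Y_t\in cq^\Z$ a.s., then $\pi_m=\delta_c$. This proves
(ii).\qed

\section{Uniqueness of $q$-Exponential Families for $q>1$}
We return to equation \eqref{qde} with a single $\la$. It is required for all
$m\ne0$ such that $m$ and $qm$ lie in the domain of means, and a solution is
always a family of probability measures.

\begin{thm}\label{T unique}
Let $1<q<\infty$ and $\la>0$.
\begin{enumerate}
\item Let $A<0<B$, and let $v$ be positive on $(A,B)$ and continuous at $0$.
Then \eqref{qde} has at most one solution on $(A,B)$ that is weakly continuous
at $m=0$.
\item Let $v$ be as in the first sentence of Theorem \ref{T large}, with
$a_1>0$. The only possible solution on $(0,B)$ is
\begin{equation}\label{discrete}
W_\la(m,du)=\sum_{n=0}^\infty c_n(0,\la,a_1)\,
\frac{m^n\,\Phi_{\la,a_1q^n}(m)}{\Phi_{0,a_1}(m)}\;\delta_{a_1[n]_q/\la}(du).
\end{equation}
A solution exists on some interval $(0,B')$ if and only if
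$c_n(0,\la,a_1)\ge0$ for all $n$. This holds for every $\la$ if all $a_n\ge0$.
\item Let $v$ be given by \eqref{barlev}, with $a_1=0$ and $a_2\ge(q-1)\la$.
Then \eqref{qde} has a continuum of mutually singular discrete solutions on
$(0,B)$. It also has absolutely continuous solutions.
\end{enumerate}
\end{thm}

\begin{proof}
(i) We may absorb $\la$ into $v$. Write $W(m)=W_1(m,\cdot)$ and $z=z_1$, so that
$z(m)\sim-v(0)/((q-1)m)$ as $m\to0$. By \eqref{qde},
\begin{equation}\label{wk}
W(m)=w_k\,W(m_k),\qquad w_k(u)=\prod_{j=1}^k\frac{z(m_j)-u}{y(m_j)}.
\end{equation}
Let $m>0$. Since $y(m_1)<0$, the measure $W(m_1)$ is carried by
$[z(m_1),\infty)$. By \eqref{wk}, every $W(m_k)$ is then carried by the closed
set
$$F_m=[z(m_1),\infty)\cup\{z(m_j):j\ge2\},$$
and hence so is $W(0)$. The asymptotics of $z$ show that
$F_m\cap F_{m\sqrt p}$ is bounded below. The same argument with $m<0$ gives an
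upper bound. So $W(0)$ has compact support.

The products $w_k$ converge locally uniformly to some $w$. Testing \eqref{wk}
against continuous functions of compact support gives $W(m)=w\,W(0)$. So all
measures of two given solutions are carried by one compact interval $I$.

Take $m\ne0$ so small that no $z(m_j)$ lies in $I$. For both solutions
$\int w_k^{-1}\,dW(m)=1$ for all $k\ge0$. The span of $1/w_0,\dots,1/w_k$
consists of all quotients $f/w_k$ with $f$ a polynomial of degree at most $k$.
For $k\ge1$ it contains $1/(z(m_k)-u)$. So the two Cauchy--Stieltjes transforms
agree at the points $z(m_k)$, which tend to infinity. Both transforms are
analytic at infinity, so they coincide. Thus the solutions agree for small
$|m|$, and by \eqref{wk} for all $m$.

(ii) Apply Lemma \ref{L rigid} with $s=0$, $t=\la$, $x=a_1$ to the laws of
$\eta=a_1+(q-1)\la u$. This gives \eqref{discrete} and the necessity of
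$c_n\ge0$.

For sufficiency choose $0<B'<B$ such that $1/2\le|\Phi_{t,x}(m)|\le2$ for
$|m|\le qB'$, $x\ge a_1$ and $t\in\{0,\la\}$. By Lemma \ref{L coeff} and
Cauchy's estimate, $|c_n(0,\la,a_1)|\le4(B')^{-n}$. So \eqref{expansion}
converges locally uniformly in $|m|<B'$ and is valid there. If all $c_n\ge0$,
then \eqref{discrete} is a probability measure for $0<m<B'$, and \eqref{Ktilt}
is \eqref{qde}. The last statement is Lemma \ref{L coeff}(i) with $s=0$.

(iii) Take the laws of $X_\la/\la$ in Theorem \ref{T large}(ii) with $T=\la$.
The choices $\pi_m=\delta_c$ give the discrete solutions. An absolutely
continuous $\pi_m=\pi$ gives an absolutely continuous solution.
\end{proof}

\begin{rem}
By Scheff\'e's lemma, the condition $w(m,u)\to1$ in \cite[Definition 3.1]{BI}
implies the continuity assumed in (i). So when the domain of means contains $0$,
the non-uniqueness seen at $q=\infty$ does not occur for any finite $q>1$. The
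variance function of \cite[Examples 5.1 and 5.2]{BI} is the quadratic case of
(iii). In that case the parameter $c$ is familiar from the $q$-Laguerre moment
problem \cite{Chr}.
\end{rem}

\begin{rem}
Formula \eqref{discrete} is a $q$-analogue of Ismail's discrete exponential
operators \cite{Ism}. For $v(m)=m$, recursion \eqref{recursion} gives
$$c_n(0,\la,1)=\frac{q^{-n(n-1)/2}\la^n}{[1]_q\cdots[n]_q},$$
and we recover the $q$-Sz\'asz operators of Mahmudov \cite{Mah}.
\end{rem}

\end{document}
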